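# Linear Causal Disentanglement via One Triangular Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model observed through an unknown injective linear map is identifiable from one perfect intervention per latent variable. Squires, Seigal, Bhate and Uhler proved this using a new matrix decomposition and three algorithms. We give a short proof that needs no induction and does not search for the causal order. The noise variables of any two solutions differ by a matrix that is both triangular and orthogonal, so they agree up to sign, and the parameters follow. The same argument recovers the transitive closure of the latent graph from generic soft interventions. We show by example that the genericity condition originally stated for that case is too weak, and we replace it with a sharp one.

## 1. Introduction

Causal disentanglement asks for latent variables, and the causal relations among them, given only mixtures of those variables. In the linear version, the latent variables $Z$ follow a linear structural equation model driven by noise $\varepsilon$, and we see $X=GZ$ for an unknown injective $G$. The data are the covariance matrices of $X$ in an observational context and under interventions with unknown targets.

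Squires et al. (2023, Theorems 1–3) showed that one perfect intervention per latent node determines the whole model, and that fewer interventions may not. Their proof reconstructs $H=G^\dagger$ in stages. It defines an RQ decomposition relative to a partial order, finds the order and the factor $Q$ by nested rank tests, and then extracts $R$ from Cholesky factors.

We identify the noise first. An intervention replaces one linear form in $X$, the one that computes the noise at its target, by another. We show in a few lines that both forms are unique up to sign (Lemma 1). For a perfect intervention, the new form is a multiple of a row of $H$, which finishes the proof. The whole argument consists of Fact 1, Proposition 1, Lemma 1 and the proof of Theorem 2. It uses only second moments and requires no genericity.

One part of the original theorem needs a correction. Its claim about soft interventions holds for generic parameters, but is false under the explicit genericity condition given there. Appendix A has a three-node counterexample. We prove the claim under a corrected condition and show that this condition cannot be relaxed.

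### 1.1 Motivating Example

Suppose there are two latent variables, each perfectly intervened on once, and the precision matrices of $X$ are

$$
\Theta_0=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad
\Theta_1=\begin{bmatrix}4&4\\4&5\end{bmatrix},\qquad
\Theta_2=\begin{bmatrix}1&2\\2&8\end{bmatrix}.
$$

Any model for these data writes $\Theta_0=u_1u_1^\top+u_2u_2^\top$, and context $k$ replaces $u_k$ by a vector $v_k$.

The image of $\Theta_2-\Theta_0$ is spanned by $(0,1)$, so $u_2=(0,t)$. The matrix $\Theta_0-u_2u_2^\top$ must have rank one, which gives $t=\pm1$ and $u_1=\pm(1,2)$. Then $v_kv_k^\top=\Theta_k-\Theta_0+u_ku_k^\top$ gives $v_1=\pm(2,2)$ and $v_2=\pm(0,2)$.

Thus the latent variables are $Z_1=X_1+X_2$ and $Z_2=X_2$, up to scale. The vector $u_1$ says that $Z_1+Z_2=\varepsilon_1$, so there is an edge $2\to1$ of weight $-1$. Lemma 1 carries out this reasoning for all nodes at once.

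### 1.2 Related Work

**Differences of precision matrices.** The closest work is Squires et al. (2023). The model, the rank-two identity in Proposition 1 and the construction for necessity are theirs. We reprove what we use. The selection rule in Algorithm 1 is that of their Algorithm 2, applied with a different inner product. Buchholz et al. (2023) treat nonlinear mixing of Gaussian latent variables by reducing to linear mixing and then extending the results of Squires et al.

**Score functions.** Varıcı et al. (2025) treat linear mixing of general latent causal models through differences of score functions, under a regularity assumption. They first identify the latent variables up to mixing with ancestors, and a further step removes this mixing for hard interventions.

**Identifying the noise first.** Jin and Syrgkanis (2023) and Leyes Carreno et al. (2024) also begin by recovering the linear map between $\varepsilon$ and $X$. They use independent component analysis and tensor decomposition, respectively, so both need non-Gaussian noise. Lemma 1 obtains this map from covariances. Its last step, that a triangular orthogonal matrix is diagonal, is the classical argument for uniqueness of the QR and Cholesky factorizations. Leyes Carreno et al. require a soft intervention to change every incoming edge weight. Our Assumption 3 asks this only of the edges in the transitive reduction.

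## 2. Setup

There are $d$ latent variables, $p\ge d$ observed variables, an observational context $0$, and interventional contexts $k\in[K]=\{1,\dots,K\}$. Call a vector *normalized* if the leftmost of its entries of largest absolute value equals $1$. Each line through the origin contains exactly one normalized vector.

**Assumption 1.**

- **(a) Linear latent model.** The graph $\mathcal G$ on $[d]$ has edges $j\to i$ only for $j>i$. In context $k$,
$$Z=B_k^{-1}\varepsilon,\qquad B_k=\Omega_k^{-1/2}(I-A_k),\qquad \operatorname{Cov}(\varepsilon)=I,$$
where $\Omega_k$ is positive diagonal. The weight $(A_k)_{ij}$ vanishes unless $j\to i$, and $(A_0)_{ij}\neq0$ for every edge $j\to i$.
- **(b) Single-node interventions.** For $k\in[K]$, the matrix $B_k-B_0$ has exactly one nonzero row. Its index $i_k$ is the *target* of context $k$.
- **(c) Linear observations.** In all contexts $X=GZ$, where $G\in\mathbb R^{p\times d}$ has rank $d$. The rows $h_1,\dots,h_d$ of the pseudoinverse $H=G^\dagger$ are normalized.

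In particular, every $B_k$ is upper triangular with positive diagonal.

**Assumption 2 (Perfect interventions).** For $k\in[K]$, row $i_k$ of $B_k$ is $\lambda_ke_{i_k}^\top$ for some $\lambda_k>0$.

Let $\overline{\mathcal G}$ be the transitive closure of $\mathcal G$. An edge $j\to i$ is *irredundant* if it is the only directed path from $j$ to $i$. A longest path between two nodes uses only irredundant edges, so these edges generate $\overline{\mathcal G}$.

**Assumption 3 (Generic soft interventions).** For $k\in[K]$ and each irredundant edge $j\to i_k$, we have $(A_k)_{i_kj}\neq(A_0)_{i_kj}$.

Assumption 3 excludes finitely many hyperplanes of edge weights, and it follows from Assumption 2.

**Remark 1 (Comparison with the original hypotheses).** Assumption 1 spells out two conventions of Squires et al. First, weights may vanish in interventional contexts, as perfect interventions require. Second, $B_k\ne B_0$ even when the target has no parents, as their Proposition 1 requires. Otherwise a context could simply repeat the observational one.

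Their genericity condition says that row $i_k$ of $B_k$ is not proportional to row $i_k$ of $B_0$ when $i_k$ has parents. This is automatic for perfect interventions, so in that case our hypotheses are the same as theirs. For soft interventions, Assumption 3 replaces it.

The precision matrix of $X$ in context $k$ is the pseudoinverse of $\Sigma_k=G(B_k^\top B_k)^{-1}G^\top$. It equals

$$\Theta_k=H^\top B_k^\top B_kH. \tag{1}$$

Indeed, since $HG=I$, multiplying this matrix and $\Sigma_k$ in either order gives the orthogonal projection $GH$, which fixes both.

A *solution* is a tuple $(B_0,\dots,B_K,H)$ that satisfies (1) for the given matrices $\Theta_k$, together with the hypotheses in force. All solutions have the same latent dimension $d=\operatorname{rank}\Theta_0$. We say there is *one intervention per node* if $k\mapsto i_k$ is a bijection $[K]\to[d]$. This bijection is unknown and may differ between solutions.

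## 3. Identifiability of Causal Disentanglement

A graph is *identifiable* if it is the same for all solutions, up to relabeling of nodes.

**Theorem 1.** *Suppose Assumption 1 holds, with one intervention per node. Under Assumption 3, $\overline{\mathcal G}$ is identifiable. Under Assumption 2, $\mathcal G$ is identifiable. For $d\ge2$, both conclusions can fail with any number $K<d$ of interventions.*

### 3.1 Preliminaries

We use angle brackets for linear spans.

**Fact 1.** *If $M=vv^\top-uu^\top$ is nonzero, then its image is $\langle u,v\rangle$.*

*Proof.* The image is a nonzero subspace of $\langle u,v\rangle$, which settles the case where $u,v$ are dependent. If they are independent, then $M=[\,v\;\;u\,]\operatorname{diag}(1,-1)[\,v\;\;u\,]^\top$ has rank two. ∎

For $k\in[K]$, let $\Delta_k=\Theta_k-\Theta_0$, and define $u_k,v_k\in\mathbb R^p$ by

$$u_k^\top=e_{i_k}^\top B_0H,\qquad v_k^\top=e_{i_k}^\top B_kH .$$

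The noise $\varepsilon_{i_k}$ equals $u_k^\top X$ in context $0$ and $v_k^\top X$ in context $k$. Let $U$ be the matrix with rows $u_k^\top$.

**Proposition 1.** *Under Assumption 1,*

$$\Delta_k=v_kv_k^\top-u_ku_k^\top\qquad\text{and}\qquad\operatorname{im}\Delta_k=\langle u_k,v_k\rangle .$$

*With one intervention per node, also $\Theta_0=U^\top U$.*

*Proof.* By (1), $\Theta_k$ is the sum of $rr^\top$ over the rows $r^\top$ of $B_kH$. This gives the formulas for $\Delta_k$ and $\Theta_0$. The $i_k$-th rows of $B_k$ and $B_0$ are distinct, and they are not opposite because both diagonals are positive. Since $H$ has independent rows, $v_k\neq\pm u_k$. Hence $\Delta_k\neq0$ and Fact 1 applies. ∎

### 3.2 Sufficiency

For a permutation $\sigma$ of $[d]$, define $P_\sigma$ by $P_\sigma e_i=e_{\sigma(i)}$. Let $S(\mathcal G)$ consist of the $\sigma$ with $\sigma(j)>\sigma(i)$ whenever $j\to i$.

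**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with one intervention per node. If $(B_0,\dots,B_d,H)$ is a solution, then the solutions are exactly*

$$(P_\sigma B_0P_\sigma^\top,\;\dots,\;P_\sigma B_dP_\sigma^\top,\;P_\sigma H),\qquad\sigma\in S(\mathcal G),$$

*with targets $\sigma(i_k)$. Thus the graph, the targets and all parameters are unique up to $S(\mathcal G)$.*

Throughout this subsection, we fix one solution and number the contexts so that its targets are $i_k=k$. Primes denote a second solution, whose targets are $i'_k=\sigma(k)$ for some permutation $\sigma$.

**Lemma 1.** *Under Assumption 1, with one intervention per node, $u_k'=\pm u_k$ and $v_k'=\pm v_k$ for every $k$.*

*Proof.* The matrices $B_0$ and $B_k$ are invertible and upper triangular. Applying Proposition 1 to both solutions therefore gives

$$u_k'\in\operatorname{im}\Delta_k=\langle u_k,v_k\rangle\subseteq\langle h_k,\dots,h_d\rangle=\langle u_k,\dots,u_d\rangle .$$

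So $U'=TU$ with $T$ upper triangular. Moreover,

$$U^\top T^\top TU=\Theta_0=U^\top U,$$

and $U$ has independent rows, so $T^\top T=I$. The matrix $T^\top=T^{-1}$ is then both lower and upper triangular. Hence $T$ is diagonal with entries $\pm1$, that is, $u'_k=\pm u_k$. Finally, $v_k'v_k'^\top=\Delta_k+u_ku_k^\top=v_kv_k^\top$. ∎

*Proof of Theorem 2.* Assumption 2 says that $v_k=\lambda_kh_k$ and $v_k'=\lambda_k'h'_{\sigma(k)}$. These vectors agree up to sign by Lemma 1. The rows of $H$ and $H'$ are normalized and the scalars are positive, so $H'=P_\sigma H$ and $\lambda_k'=\lambda_k$.

The equation $U'=TU$ now reads $P_\sigma^\top B_0'P_\sigma H=TB_0H$. Cancel $H$ and compare the positive diagonals to get $T=I$ and $B_0'=P_\sigma B_0P_\sigma^\top$. Replacing row $\sigma(k)$ by $\lambda_ke_{\sigma(k)}^\top$ gives $B_k'=P_\sigma B_kP_\sigma^\top$.

So every solution is a relabeling of the given one. A relabeling preserves (1) and every hypothesis except possibly the ordering of the nodes, which it preserves exactly when $\sigma\in S(\mathcal G)$. ∎

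**Soft interventions.** Expand $v_i=\sum_jC_{ij}u_j$. Let $\mathcal C$ be the graph with an edge $j\to i$ whenever $j\ne i$ and $C_{ij}\neq0$. Sign changes do not affect which coefficients vanish. By Lemma 1, all solutions therefore define the same graph $\mathcal C$ on the set of contexts.

**Proposition 2.** *Under Assumption 1, with one intervention per node, $\overline{\mathcal C}\subseteq\overline{\mathcal G}$. Equality holds if and only if Assumption 3 holds.*

*Proof.* Let $\widetilde B$ be the matrix whose $i$-th row is that of $B_i$, so that $\widetilde B=CB_0$. Then

$$C=\widetilde B\,(I+A_0+\dots+A_0^{d-1})\,\Omega_0^{1/2}.$$

Hence an off-diagonal entry $C_{ij}$ vanishes unless $\mathcal G$ has a path from $j$ to $i$. This proves the inclusion.

A path in $\mathcal C$ thus expands to a path in $\mathcal G$ that is at least as long. So an irredundant edge of $\mathcal G$ lies in $\overline{\mathcal C}$ only if it lies in $\mathcal C$. Consequently, equality holds exactly when $C_{ij}\neq0$ for all irredundant edges $j\to i$.

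For such an edge, a nonzero term with $m\notin\{i,j\}$ in $\widetilde B_{ij}=\sum_mC_{im}(B_0)_{mj}$ would give a second path from $j$ to $i$. Hence

$$\widetilde B_{ij}=C_{ii}(B_0)_{ij}+C_{ij}(B_0)_{jj}.$$

Dividing by $\widetilde B_{ii}=C_{ii}(B_0)_{ii}>0$ gives

$$(A_0)_{ij}-(A_i)_{ij}=C_{ij}\,(B_0)_{jj}/\widetilde B_{ii}.$$

So $C_{ij}\ne0$ exactly when the intervention on $i$ changes the weight of $j\to i$. ∎

**Computing the solution.** The proofs above need no algorithm. We include one to match the constructive statement of Squires et al. (2023, Theorem 3).

> **Algorithm 1.** Input: $\Theta_0,\dots,\Theta_d$.
>
> 1. Set $\Sigma_0=\Theta_0^\dagger$, $\Pi=I_p$ and $\mathcal I=\varnothing$.
> 2. While $\mathcal I\ne[d]$, pick $k\notin\mathcal I$ with $\operatorname{rank}(\Pi\Delta_k)=1$. Take $\hat u_k\in\operatorname{im}(\Pi\Delta_k)$ with $\hat u_k^\top\Sigma_0\hat u_k=1$. Subtract $\hat u_k\hat u_k^\top\Sigma_0$ from $\Pi$, and add $k$ to $\mathcal I$.
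> 3. For each $k$, factor $\Delta_k+\hat u_k\hat u_k^\top=\hat v_k\hat v_k^\top$. Output the graph with $j\to i$ whenever $j\neq i$ and $\hat v_i^\top\Sigma_0\hat u_j\ne0$.
> 4. For perfect interventions, write $\hat v_k=\pm\hat\lambda_k\hat h_k$ with $\hat h_k$ normalized and $\hat\lambda_k>0$. Stack the $\hat u_k$ and the $\hat h_k$ as the rows of $\hat U$ and $\hat H$. Output $\hat H$, the $\hat\lambda_k$, and $\hat U\hat H^\dagger$ with its rows signed to make the diagonal positive.

**Proposition 3.** *Under Assumption 1, with one intervention per node, Step 3 outputs $\mathcal C$. Under Assumption 2 as well, Step 4 outputs $H$, the $\lambda_k$ and $B_0$, and so determines every $B_k$. Each node is labeled by the context that targets it.*

*Proof.* We have $U\Sigma_0U^\top=I$, since $U=B_0H$. Suppose $\hat u_i=\pm u_i$ for all $i\in\mathcal I$. Then $\Pi$ kills $u_i$ for $i\in\mathcal I$ and fixes the other $u_i$. For $k\notin\mathcal I$, it follows that $\operatorname{im}(\Pi\Delta_k)=\langle u_k,\Pi v_k\rangle$. This is a line for the largest $k\notin\mathcal I$, and whenever it is a line we get $\hat u_k=\pm u_k$.

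Thus Step 2 finds every $u_k$ up to sign, and Step 3 finds every $v_k$ up to sign. The claims follow from $C_{ij}=v_i^\top\Sigma_0u_j$, from $B_0=UH^\dagger$, and, for perfect interventions, from $v_k=\lambda_kh_k$. ∎

### 3.3 Worst-case Necessity

Following Squires et al., we replace an untargeted node that has no children by its own noise variable.

**Proposition 4.** *Suppose Assumption 1 holds, and node $1$ has a parent but is not a target. Then there is a second solution whose graph and transitive closure both have strictly fewer edges. It satisfies Assumption 2 or 3 whenever the first solution does.*

*Proof.* All the matrices $B_kH$ have the same first row. Write it as $\pm\mu h^\top$ with $h$ normalized and $\mu>0$. Form $H'$ by replacing the first row of $H$ with $h^\top$, and form $B_k'$ by replacing the first row of $B_k$ with $\mu e_1^\top$. The matrix $H'$ has rank $d$ because $(B_0)_{11}\ne0$.

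The first column of $B_k$ vanishes below the diagonal, so $B_k'H'$ equals $B_kH$ up to the sign of its first row. Hence the precision matrices agree. The new graph is $\mathcal G$ without the edges into node $1$. That node has no children, so the weights and paths among the other nodes are unchanged, and Assumptions 2 and 3 are preserved. ∎

*Proof of Theorem 1.* Under Assumption 3, every solution has transitive closure $\overline{\mathcal C}$ once its nodes are labeled by contexts, by Proposition 2. Under Assumption 2, Theorem 2 identifies $\mathcal G$.

For $d\ge 2$ and $K<d$, take the graph whose only edge is $2\to1$, and let the interventions change the variances of $K$ distinct nodes in $\{2,\dots,d\}$. All three assumptions hold. By Proposition 4, neither $\mathcal G$ nor $\overline{\mathcal G}$ is identifiable, and hence neither are the parameters. ∎

## 4. Discussion

The proof gives each hypothesis one job. Acyclicity makes $T$ triangular. Uncorrelated noise of unit variance makes $T$ orthogonal. Perfect interventions turn the vectors $v_k$ into the rows of $H$.

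**What soft interventions determine.** The vectors $u_k$ and $v_k$, taken up to sign, determine the precision matrices by Proposition 1 and are determined by them by Lemma 1. They are therefore exactly the information in the second moments. In particular, the noise variables are identifiable up to sign and order even when the graph is not.

**Finite samples.** Algorithm 1 assumes exact precision matrices. We have not studied its behavior on estimated ones.

## Appendix A. Non-generic Soft Interventions

### A.1 The original condition does not suffice

Let $d=p=3$, and set

$$
B(a,b,c;t)=\begin{bmatrix}1&a&t\\0&b&0\\0&0&c\end{bmatrix},\qquad
H(t)=\begin{bmatrix}1&0&1-t\\0&1&0\\0&0&1\end{bmatrix}.
$$

For each $t\in\{0,1\}$, define a model by $H=H(t)$ and

$$B_0=B(1,1,1;t),\quad B_1=B(2,1,1;t),\quad B_2=B(1,2,1;t),\quad B_3=B(1,1,2;t).$$

Both models have one intervention per node and a normalized $H$. Only node $1$ has parents, and its rows $(1,1,t)$ and $(1,2,t)$ are not proportional. So both models satisfy Assumption 1 of Squires et al. (2023), including its genericity condition.

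The product $B(a,b,c;t)H(t)$ does not depend on $t$. The two models therefore give the same distribution of $X$ in every context. Yet the transitive closure is $2\to1\leftarrow3$ for $t=1$, and has the single edge $2\to1$ for $t=0$.

The step that fails in the original argument is in the proof of its Proposition 3. That proof takes a one-dimensional projected row span to mean that all parents of the target have been found. For $t=1$, projecting $\operatorname{im}\Delta_1=\langle(1,1,1),(0,1,0)\rangle$ away from $h_2$ leaves a line, although parent $3$ remains. With Gaussian noise, the example also shows that Theorem 2 in the arXiv version of Buchholz et al. (2023) needs a stronger hypothesis. The statements about perfect interventions are unaffected.

### A.2 Assumption 3 cannot be relaxed

**Proposition 5.** *Suppose a model satisfies Assumption 1, with one intervention per node, but violates Assumption 3. Then some model satisfying Assumptions 1 and 3, with one intervention per node, has the same precision matrices and a transitive closure with strictly fewer edges.*

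Thus admitting even one model that violates Assumption 3 destroys identifiability of $\overline{\mathcal G}$.

*Proof.* We use the notation of Section 3.2. By Proposition 2, $\overline{\mathcal C}\subsetneq\overline{\mathcal G}$. Choose $B_0'$ with unit diagonal and with off-diagonal support exactly $\overline{\mathcal C}$. Put $H'=(B_0')^{-1}U$, and obtain $B_k'$ from $B_0'$ by substituting row $k$ of $CB_0'$.

The matrix $CB_0'$ has positive diagonal. Its off-diagonal support lies in $\overline{\mathcal C}$, because $\overline{\mathcal C}$ is transitive. Since $B_0'H'=U$ and $CB_0'H'=CU$, we have $B_k'H'=B_kH$ for all $k$. In particular, $B_k'\neq B_0'$ for $k\ge1$.

To normalize the rows of $H'$, replace $H'$ by $\Lambda H'$ for a suitable invertible diagonal $\Lambda$, and replace $B_k'$ by $\operatorname{sign}(\Lambda)B_k'\Lambda^{-1}$. This preserves the supports and positive diagonals of the $B'_k$, and changes the rows of $B_k'H'$ only by signs.

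The result is a solution with graph $\overline{\mathcal C}$ and with the same $\mathcal C$. It satisfies Assumption 3 by Proposition 2. ∎

## Appendix B. Reduction to One Intervention per Node

For perfect interventions, targets may repeat, and only one solution need be assumed to target every node.

**Proposition 6.** *Under Assumptions 1 and 2, $i_k=i_\ell$ if and only if $\operatorname{im}\Delta_k=\operatorname{im}\Delta_\ell$.*

*Proof.* By Proposition 1, $\operatorname{im}\Delta_k$ is spanned by row $i_k$ of $B_0H$ and by $h_{i_k}$, so it depends only on $i_k$. If $i_k<i_\ell$, then $h_{i_k}$ lies in $\operatorname{im}\Delta_k$ but not in $\operatorname{im}\Delta_\ell\subseteq\langle h_{i_\ell},\dots,h_d\rangle$. ∎

Hence all solutions group the contexts by target in the same way. If one solution targets all $d$ nodes, then all solutions do, and Theorem 2 applies to one context from each group. Each remaining $\lambda_k$ is then fixed by $\lambda_k^2h_{i_k}h_{i_k}^\top=\Delta_k+u_ku_k^\top$.
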